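\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\Id}{\operatorname{Id}}

\title{Integrals of the sub-Riemannian geodesic flow\\ on the Heisenberg 3D nil-manifold: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Glutsyuk and Sachkov on the standard sub-Riemannian geodesic flow of the Heisenberg 3D nil-manifold. On a nonzero energy level, this flow is Liouville integrable away from the hypersurface $S_0$ where the vertical momentum vanishes, while every integral that is analytic on the whole level is a function of that momentum.

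First we straighten the flow outside $S_0$ by one translation, which displays the invariant tori. Then we observe that the transversal derivative of a smooth integral is a polynomial in time along each orbit in $S_0$. This polynomial is bounded, hence constant, and the statement on analytic integrals follows. Two independent sections give short proofs of the same authors' density theorems for geodesics and of their ellipsoidal bounds for Heisenberg balls.
\end{abstract}

\tableofcontents

\section{Introduction}

The quotient $M$ of the 3D Heisenberg group by its integer lattice is a basic example of a compact sub-Riemannian manifold. Its geodesic flow preserves the Hamiltonian $H$ and the vertical momentum $h_3$. Glutsyuk and Sachkov \cite[Theorem 7.5]{GS} exhibited a third integral on the domain $h_3\ne0$, described the invariant tori, and proved that every analytic integral on $\Sigma=\{H=1/2\}$ is a function of $h_3$. Our aim is to prove all five statements of their theorem in a simpler way.

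The hard statement is the last one. Its proof in \cite{GS} passes through minimality of a skew shift of the 2-torus, density of irrational geodesics-lines, $\varepsilon$-density of the orbits with small $h_3$, and the structure of complex analytic sets. We replace these four steps by differentiating the equation of a first integral along four vector fields. The other statements follow from one change of variables, without solving the geodesic equations or invoking the Arnold--Liouville theorem. Beyond calculus, the proof uses two facts. One is the identity theorem for analytic functions of one variable. The other is Kronecker's theorem: all orbits of a linear flow of irrational slope on a 2-torus are dense \cite[Proposition 1.5.1]{KH}.

The paper is organized as follows. Sec.~\ref{sec:heis} fixes notation. In Sec.~\ref{sec:dyn} we state and prove the main theorem, together with the conjugacy theorem \cite[Theorem 7.3]{GS}. The next two sections are supplements and play no part in that proof: Sec.~\ref{sec:geod} treats density of geodesics, and Sec.~\ref{sec:balls} treats the bounds of distance. We do not revisit the cut time estimates of \cite{GS}.

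Let us turn to earlier work. Taimanov \cite{T1} found topological obstructions to analytic integrability of Riemannian geodesic flows. Butler \cite{B} showed that nil-manifolds, to which these obstructions apply, can carry smoothly integrable flows; see also \cite{KOR}. Kruglikov \cite{Kr} constructed sub-Riemannian analogues and extended the obstructions to the sub-Riemannian case under a hypothesis of geometric simplicity. For the theorem considered here, the only earlier proof we know is that of \cite{GS}, from which we keep the integrals and the plan of working near $h_3=0$.

Our tools are classical. The change of variables is the passage to the guiding centre of a charge in a constant magnetic field; cf.\ \cite[Sec.~5]{T2}. The study of an integral order by order near an invariant set goes back to Poincar\'e and Ziglin; see \cite{Ko}, and \cite{LLZ} for a recent use. The remark that a bounded polynomial in time is constant is familiar from the theory of Killing tensors on compact manifolds; cf.\ \cite{MN}. Our contribution is to notice that the relations \eqref{chain} reduce the theorem to these tools.

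\section{Heisenberg nil-manifold and its sub-Riemannian structure}\label{sec:heis}

The Heisenberg group $G$ is $\R^3$ with the product
$$(a,b,c)(a',b',c')=(a+a',\ b+b',\ c+c'+ab').$$
Let $\Lambda=\Z^3\subset G$. The nil-manifold $M=\Lambda\backslash G$ is compact and connected, and $a$, $b$ are defined on it modulo $1$. The left-invariant fields
$$X_1=\partial_a,\qquad X_2=\partial_b+a\,\partial_c,\qquad Z=[X_1,X_2]=\partial_c$$
descend to a frame on $M$, and $Z$ commutes with $X_1$, $X_2$. The sub-Riemannian structures on $G$ and $M$ have $X_1$, $X_2$ as an orthonormal frame.

Let $\xi,\eta,\zeta$ be the canonical momenta of $a,b,c$. The momenta of the fields $X_1$, $X_2$, $Z$ are
$$h_1=\xi,\qquad h_2=\eta+a\zeta,\qquad h_3=\zeta.$$
They identify $T^*M$ with $M\times\R^3$. The geodesic flow has the Hamiltonian $H=(h_1^2+h_2^2)/2$, and Hamilton's equations give
\begin{equation}\label{ham}
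\dot a=h_1,\quad \dot b=h_2,\quad \dot c=ah_2,\qquad
\dot h_1=-h_2h_3,\quad \dot h_2=h_1h_3,\quad \dot h_3=0.
\end{equation}

\section{Dynamics of the Hamiltonian flow on $T^*M$}\label{sec:dyn}

On $\Sigma=\{H=1/2\}$ write $(h_1,h_2,h_3)=(\cos\theta,\sin\theta,p)$. Then $\Sigma=S^1_\theta\times M\times\R_p$, where $S^1_\theta=\R/2\pi\Z$. The levels of $p$ are compact connected invariant manifolds $S_p=S^1_\theta\times M$. Introduce the rotated frame
$$X=\cos\theta\,X_1+\sin\theta\,X_2,\qquad Y=-\sin\theta\,X_1+\cos\theta\,X_2.$$
By \eqref{ham}, the flow on $\Sigma$ is generated by the field
$$V=X+p\,\partial_\theta.$$
The definitions of $X$ and $Y$ give
\begin{equation}\label{br}
[\partial_p,X]=0,\qquad [\partial_\theta,X]=Y,\qquad [Y,X]=-Z,\qquad [Z,X]=0.
\end{equation}

\begin{theorem}[{\cite[Theorem 7.3]{GS}}]\label{tconj}
For $p\ne0$ the flow on $S_p$ is conjugate to the flow of the field $p\,\partial_\theta+\frac1{2p}Z$. The conjugating diffeomorphism preserves $\theta$ and is isotopic to the identity through diffeomorphisms preserving $\theta$.
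\end{theorem}

For $h_3\neq0$ set
$$A=a-\frac{h_2}{h_3},\qquad B=b+\frac{h_1}{h_3}.$$
These functions are defined modulo $1$. Hence the functions
\begin{equation}\label{ints}
\cos2\pi A,\qquad \sin2\pi A,\qquad \cos2\pi B,\qquad \sin2\pi B
\end{equation}
are single-valued and analytic on the invariant domain $\Omega=\{H\ne0,\ h_3\ne0\}\subset T^*M$.

\begin{theorem}[{\cite[Theorem 7.5]{GS}}]\label{tmain}
Let $I$ be any of the functions \eqref{ints}.

1) The flow is Liouville integrable on $\Omega$: the functions $H$, $h_3$, $I$ are pairwise in involution, and they are independent on the open dense set $\{|I|<1\}$ of full measure.

2) For $p\ne0$ and $|\nu|<1$ the intersection
$$S_{p,\nu}=\{H=1/2\}\cap\{h_3=p\}\cap\{I=\nu\}$$
is transversal and consists of two disjoint invariant 3-tori.

3) For $p\neq0$ and $\nu=\pm1$ the set $S_{p,\nu}$ is a single invariant 3-torus.

4) On each of these tori the flow is conjugate to that of a constant field on $\R^3/2\pi\Z^3$. All its orbits are closed if $p^2\in\pi\Q$. Otherwise each orbit is dense in a 2-torus.

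5) Every analytic integral of the flow on $\Sigma$ is a function of $h_3$.
\end{theorem}

\begin{remark}
In \cite{GS} the integrals are written with $\cos\theta$, $\sin\theta$ in place of $h_1$, $h_2$. The two forms agree on $\Sigma$. On the other energy levels one has to use $h_1$, $h_2$ to obtain conserved quantities.
\end{remark}

We prove Theorem \ref{tconj} in Subsection \ref{ss:conj} and Theorem \ref{tmain} in Subsections \ref{ss:tori} and \ref{ss:an}. The last subsection is independent of the first two.

\subsection{Guiding centre. Proof of Theorem \ref{tconj}}\label{ss:conj}

The flow of the field $Y$ on $S_p$ is
$$\Phi_s(\theta,a,b,c)=\Bigl(\theta,\ a-s\sin\theta,\ b+s\cos\theta,\ c+sa\cos\theta-\frac{s^2}4\sin2\theta\Bigr).$$
It preserves $\theta$ and joins the identity to the diffeomorphism
$$\Phi_{1/p}=(\theta,A,B,C),\qquad C=c+\frac{a\cos\theta}p-\frac{\sin2\theta}{4p^2}.$$
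Along the orbits of $V$ we have $\dot\theta=p$, $\dot A=\dot B=0$, and
$$\dot C=a\sin\theta+\frac{\cos^2\theta}p-a\sin\theta-\frac{\cos2\theta}{2p}=\frac1{2p}.$$
Thus $\Phi_{1/p}$ is the required conjugacy. \qed

\subsection{Invariant tori. Proof of Statements 1)--4) of Theorem \ref{tmain}}\label{ss:tori}

Equations \eqref{ham} give $\dot A=\dot B=0$ on all of $\Omega$, so $\{I,H\}=0$. In canonical coordinates $H$ and $I$ do not depend on $c$, so both commute with $h_3=\zeta$.

Now use the coordinates $(a,b,c,h_1,h_2,h_3)$. On $\Omega$ the differentials $dH$, $dh_3$ are independent and vanish on $\partial_a$, $\partial_b$, while one of the derivatives $\partial_aI$, $\partial_bI$ equals $\pm2\pi\sqrt{1-I^2}$. Hence $dH\wedge dh_3\wedge dI\ne0$ wherever $|I|<1$. This proves Statement 1) and the transversality in Statement 2).

Each of the equations $\cos2\pi\alpha=\nu$, $\sin2\pi\alpha=\nu$ has two roots $\alpha$ modulo $1$ if $|\nu|<1$, and one root if $\nu=\pm1$. Therefore $\Phi_{1/p}(S_{p,\nu})$ consists of two disjoint sets, or respectively of one set, of the form $S^1_\theta\times N$. Here $N\subset M$ is the image of a plane $\{a=\alpha\}$ or $\{b=\alpha\}$ in $G$.

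The stabilizers of these planes in $\Lambda$ are $\{(0,n,k)\}$ and $\{(m,0,k)\}$. They act as the group of all integer translations in the coordinates
$$(\varphi,\psi)=(b,\ c)\qquad\text{and}\qquad(\varphi,\psi)=(a,\ c-\alpha a),$$
respectively. In both cases $N=\R^2_{\varphi,\psi}/\Z^2$ and $Z=\partial_\psi$. So $S^1_\theta\times N$ is a 3-torus with angles $(\theta,2\pi\varphi,2\pi\psi)$. The field of Theorem \ref{tconj} is tangent to it and has the constant components
$$(p,\ 0,\ \pi/p).$$
The orbits are closed if $p^2/\pi$ is rational. Otherwise they are dense in the 2-tori $\{\varphi=\mathrm{const}\}$, by Kronecker's theorem. This proves Statements 2)--4). \qed

\subsection{Analytic integrals. Proof of Statement 5) of Theorem \ref{tmain}}\label{ss:an}

\begin{lemma}\label{lconst}
Every smooth integral $F$ of the flow on $\Sigma$ is constant on $S_0$.
\end{lemma}

\begin{proof}
Apply each of the fields $\partial_p$, $\partial_\theta$, $Y$, $Z$ to the equation $XF+p\,\partial_\theta F=0$, and then put $p=0$. By \eqref{br}, on $S_0$ we get
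\begin{equation}\label{chain}
X(\partial_pF)=-\partial_\theta F,\quad X(\partial_\theta F)=-YF,\quad X(YF)=ZF,\quad X(ZF)=0.
\end{equation}
Let $f(t)$ be the value of $\partial_pF$ along any orbit of $X$ in $S_0$. Then \eqref{chain} says that
$$f'=-\partial_\theta F,\qquad f''=YF,\qquad f'''=ZF,\qquad f''''=0.$$
Thus $f$ is a polynomial. It is bounded on $\R$, because $S_0$ is compact, so it is constant. Hence $\partial_\theta F=YF=ZF=0$ everywhere on $S_0$, and $XF=0$ there as well. The fields $\partial_\theta$, $X$, $Y$, $Z$ form a frame on the connected manifold $S_0$, and the lemma follows.
\end{proof}

Let $F$ be an analytic integral on $\Sigma$. By Lemma \ref{lconst}, $F=\kappa_0+pF_1$, where $\kappa_0$ is a constant and $F_1$ is analytic on $\Sigma$. Since $0=VF=p\,VF_1$, the function $F_1$ is again an integral. Repeating this step, for every $n$ we obtain
$$F=\kappa_0+\kappa_1p+\dots+\kappa_{n-1}p^{n-1}+p^nF_n$$
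with constants $\kappa_j$ and an analytic function $F_n$. So for any two points $\lambda,\lambda'\in S^1_\theta\times M$ the analytic function $p\mapsto F(\lambda,p)-F(\lambda',p)$ on $\R$ has a zero of infinite order at $p=0$. It therefore vanishes identically, and $F$ depends only on $p=h_3$. Theorem \ref{tmain} is proved. \qed

\begin{remark}
Analyticity cannot be replaced by smoothness in Statement 5). For $I$ from \eqref{ints}, the function $e^{-1/p^2}I$, extended by zero to $S_0$, is a smooth integral on $\Sigma$. This is the device of \cite{B,Kr}.
\end{remark}

\section{Geodesics-lines and geodesics-spirals on the nil-manifold}\label{sec:geod}

Geodesics of unit speed are the projections to $M$ of the orbits of $V$. Those with $p=0$ are called lines, and the others are called spirals. Let $\rho=(a,b):M\to\T^2=\R^2/\Z^2$. The fibres of $\rho$ are the orbits of $Z$.

\begin{theorem}[{\cite[Theorems 5.3 and 6.1]{GS}}]
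1) If $\tan\theta\notin\Q\cup\{\infty\}$, then each half of a line with direction $\theta$ is dense in $M$.

2) The image $\gamma$ of a spiral under $\rho$ is a contractible closed curve. The spiral is closed if and only if $p^2\in\pi\Q$. Otherwise it is dense in $\rho^{-1}(\gamma)$.
\end{theorem}

Statement 1) is a case of the classical minimality theorem for nilflows \cite{AGH}; see also \cite{F}. We use the standard shearing argument of unipotent dynamics.

\begin{proof}
1) For fixed $\theta$ the lines are the orbits of the flow $q\mapsto q\exp(tX)$ on $M$. The limit set of a half-orbit contains a minimal nonempty compact invariant set $K$, so it suffices to show that $K=M$. By Kronecker's theorem, $K$ meets every fibre of $\rho$.

Fix $q\in K$ and $s\in\R$. For each $\varepsilon>0$ choose $\delta$ with $q\exp(\varepsilon Y+\delta Z)\in K$, and put $t=(\delta-s)/\varepsilon$. Since $[X,Y]=Z$, we have
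$$\exp(\varepsilon Y+\delta Z)\exp(tX)=\exp(tX)\exp(\varepsilon Y+sZ).$$
Hence $K$ contains both $q_\varepsilon=q\exp(tX)$ and $q_\varepsilon\exp(\varepsilon Y+sZ)$. Taking a limit point of $q_\varepsilon$ as $\varepsilon\to0$, we see that $K$ meets the compact invariant set $K\exp(sZ)$. By minimality, $K\subset K\exp(sZ)$. As $s$ is arbitrary, $K$ is a union of fibres of $\rho$, so $K=M$.

2) The curve $\gamma$ is the image in $\T^2$ of the plane circle $(A+p^{-1}\sin\theta,\ B-p^{-1}\cos\theta)$, where $A$, $B$ are constant. The velocity of the spiral determines $\theta$, so the spiral is closed exactly when its orbit in $S_p$ is closed. By Subsection \ref{ss:tori}, this happens when $p^2\in\pi\Q$. Otherwise the orbit is dense in the 2-torus $\{A,B=\mathrm{const}\}$, whose projection to $M$ is $\rho^{-1}(\gamma)$.
\end{proof}

\section{Two-sided bounds of the Heisenberg distance}\label{sec:balls}

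Let $d$ be the sub-Riemannian distance on $G$. Set $w=(a,b)$, $r=|w|$ and $z=c-ab/2$. A curve is horizontal when $2\dot z=\det(w,\dot w)$, and then its speed is $|\dot w|$. The dilation $(w,z)\mapsto(kw,k^2z)$, $k>0$, multiplies $d$ by $k$.

We use two standard facts \cite{ABB}. Any two points of $G$ are joined by a length minimizer, and the unit sphere centred at $\Id$ is given by
\begin{equation}\label{sphere}
r=\frac{\sin s}s,\qquad |z|=\frac{s-\sin s\cos s}{4s^2},\qquad 0\le s\le\pi,
\end{equation}
where $s=0$ corresponds to $(r,z)=(1,0)$.

\begin{theorem}[{\cite[Sec.~8]{GS}}]
If $g=(w,z)\in G$ and $R=d(\Id,g)>0$, then
$$\frac{r^2}{R^2}+\frac{12z^2}{R^4}\ \le\ 1\ \le\ \frac{r^2}{R^2}+\frac{16\pi^2z^2}{R^4}.$$
Equivalently, $r^2+\sqrt{r^4+48z^2}\le2R^2\le r^2+\sqrt{r^4+64\pi^2z^2}$.
\end{theorem}

\begin{proof}
By dilation we may assume that $R=1$.

For the first inequality, join $\Id$ to $g$ by a horizontal curve of unit speed defined on $[-\frac12,\frac12]$. Integrals without limits and $L^2$ norms refer to this interval. Write $\dot w=u+v$ with $u$ even and $v$ odd. Then $|u|\le1$ and $\|u\|^2+\|v\|^2=1$. Set
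$$U(t)=\int_0^tu,\qquad W(t)=\int_{-1/2}^tv.$$
Here $U$ is odd, $W$ is even, $W(\pm\frac12)=0$, and $w=U(\frac12)+U+W$.

Expand $2z=\int\det(w,u+v)$. The term $U(\frac12)$ contributes zero, since $\int(u+v)=2U(\frac12)$. The odd terms $\det(U,u)$ and $\det(W,v)$ also contribute zero. Integration by parts gives $\int\det(W,u)=\int\det(U,v)$. Thus $z=\int\det(U,v)$. Since $|U(t)|\le|t|$ and $\int t^2\,dt=1/12$, the Cauchy--Schwarz inequality yields $12z^2\le\|v\|^2$. It also yields $r^2=|\int u|^2\le\|u\|^2$. Adding these bounds, we get $r^2+12z^2\le1$.

By \eqref{sphere}, the second inequality amounts to
$$\pi^2(s-\sin s\cos s)^2\ \ge\ s^2(s^2-\sin^2s),\qquad 0<s\le\pi.$$
For $s\ge\pi/2$ the left side is at least $\pi^2s^2\ge s^4$, which suffices. For $s\le\pi/2$ the bound $\sin t\ge2t/\pi$ gives
$$s-\sin s\cos s=2\int_0^s\sin^2t\,dt\ge\frac{8s^3}{3\pi^2},$$
so the left side is at least $64s^6/(9\pi^2)>s^6/3$. The right side equals $s^2(s-\sin s)(s+\sin s)$, which is at most $s^2\cdot\frac{s^3}6\cdot2s=s^6/3$.
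\end{proof}

\section{Conclusion}

Both halves of Theorem \ref{tmain} are visible in the frame $X$, $Y$, $Z$. For $p\ne0$, the translation along $Y$ by $1/p$ makes the flow linear. At $p=0$, the brackets with $X$ link $\partial_\theta$, $Y$, $Z$ into a nilpotent chain, and compactness forces every smooth integral to be constant on $S_0$. In particular, the absence of further analytic integrals does not depend on knowing that any geodesic is dense.

\end{document}
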